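\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sq}[1]{\|#1\|^2}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Optimism and Negative Momentum: Tight Communication Bounds for Optimistic MASHA on Distributed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Communication Bounds for Optimistic MASHA}
\institute{}
\maketitle

\begin{abstract}
Distributed variational inequalities can be solved with little communication when the devices hold similar data and compress their messages. \texttt{Optimistic MASHA} does this with permutation compressors, negative momentum and an optimistic correction of weight $\alpha$. We ask how much optimism the method needs, and we find its cost for every $\alpha$ up to constant factors. For $M$ devices with $\delta$-related operators and an $L$-Lipschitz, $\mu$-strongly monotone average, each device sends
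$\Theta\big(1+\frac{\delta}{\sqrt M\mu}+\frac{L}{M^p\mu}\big)$
vectors per digit of accuracy. Here $p=1/2$ for $\alpha<1/2$, $p=3/4$ for $\alpha=1/2$, and $p=1$ for $\alpha>1/2$. The upper bounds cover nonlinear operators and arbitrary convex composite terms. The lower bounds hold for every tuning of the other parameters. The published theorem on this method takes $\alpha=1/2$ and claims $p=1$; we show that it is false. When local steps are added, the distinguished value of $\alpha$ moves from $1/2$ to $1$, and the last term of the cost becomes $|1-\alpha|^{2/3}(\delta/\mu)^{4/3}/M$.
\end{abstract}

\section{Introduction}

Variational inequalities give a common description of minimization, saddle point and equilibrium problems \cite{FP}. In machine learning they appear in adversarial and robust training \cite{Gidel}. A monotone operator can rotate the iterates around the solution, so a plain gradient step is a poor method for such problems. The usual remedies are the extra step of Korpelevich \cite{Korp} and the optimistic correction, which extrapolates the operator from its last two values \cite{Popov,MT}.

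On many devices, the main expense is often communication. One can reduce it by compressing messages, as in \texttt{MASHA} \cite{MASHA}, or by exploiting the similarity of local data \cite{SMMDS}. Beznosikov and Gasnikov \cite{BG} joined the two ideas in \texttt{Optimistic MASHA}.

This method has two mechanisms that damp rotation. The first is optimism, with weight $\alpha$. The second is negative momentum, which pulls the iterate towards the last point where uncompressed operators were exchanged. Momentum is included to control the compression noise, but it may also do part of the work of optimism. Moreover, \cite{BG} takes $\alpha=1/2$, while the customary value is $1$. This suggests the question of the present paper: \emph{how does the communication cost depend on the amount of optimism?}

\paragraph{\textbf{Our contribution and related works.}}
We answer this question with matching upper and lower bounds, both without and with local steps. See Table~\ref{tab}. Without local steps, the value $\alpha=1/2$ is a critical point with its own exponent. Theorem~1 of \cite{BG} is therefore incorrect, and with its parameters the iterates can diverge for every realization of the randomness. The intended rate holds for every fixed $\alpha>1/2$.

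\begin{table}[t]
\centering
\caption{Full vectors sent by one device, without the factor $\log(1/\varepsilon)$, for fixed $\alpha$ and $\delta\le L$. The $\Theta$-bounds refer to the best tuning of the other parameters. \emph{Notation:} $M$ = number of devices; $L,\mu,\delta$ are the constants in Assumptions \ref{as:L}--\ref{as:delta}; $\eta$ = stepsize.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Optimism}&\textbf{Local steps}&\textbf{Amount of information}\\\hline
\texttt{Extra Gradient}&\cite{Korp}&extra step&no&$O\big(\frac L\mu\big)$\\\hline
\texttt{MASHA}&\cite{MASHA}&extra step&no&$O\big(1+\frac L{\sqrt M\mu}\big)$\\\hline
\texttt{Optimistic MASHA}&\cite{BG}&$\alpha=\frac12$&no&claimed: $O\big(\frac\delta{\sqrt M\mu}+\frac L{M\mu}\big)$\\\hline
\texttt{Three Pillars}&\cite{TP}&extra step&yes&$O\big(1+\frac\delta{\sqrt M\mu}\big)$\\\hline
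\texttt{SVOGS}&\cite{SVOGS}&$\alpha=1-O(\eta\mu)$&yes&$O\big(1+\frac\delta{\sqrt M\mu}\big)$\\\hline\hline
Algorithm \ref{alg}&This work&$\alpha<\frac12$&no&$\Theta\big(1+\frac L{\sqrt M\mu}\big)$\\\hline
Algorithm \ref{alg}&This work&$\alpha=\frac12$&no&$\Theta\big(1+\frac\delta{\sqrt M\mu}+\frac L{M^{3/4}\mu}\big)$\\\hline
Algorithm \ref{alg}&This work&$\alpha>\frac12$&no&$\Theta\big(1+\frac\delta{\sqrt M\mu}+\frac L{M\mu}\big)$\\\hline
Algorithm \ref{alg} with \eqref{eq:local}&This work&any $\alpha$&yes&$\Theta\big(1+\frac\delta{\sqrt M\mu}+\frac{|1-\alpha|^{2/3}}M(\frac\delta\mu)^{4/3}\big)$\\\hline
\end{tabular}}
\end{table}

On a single device, the standard analyses of the proximal optimistic method take $\alpha=1$ \cite{MT}, or $\alpha=1-O(\eta\mu)$ in the strongly monotone case \cite{KLL}. Chang et al.~\cite{Chang} reached $\alpha>(\sqrt5-1)/2$ for a related method that extrapolates the point and adds a correction step. The closest result is due to Ou, Themelis and Latafat \cite{OTL}, who prove convergence of the deterministic proximal method for every $\alpha>1/2$. Thus the threshold $1/2$ itself is known in that setting. For $\alpha\le1/2$ the same iteration diverges on a plane rotation; see \cite{Shehu} for stability limits on rotations. We go to and below the threshold, allow compression noise, and obtain tight rates uniformly in $\alpha$. We also find the rate of the deterministic method at the threshold, which is $\Theta((L/\mu)^{4/3})$.

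Negative momentum towards a random reference point comes from variance reduction \cite{AM,Kovalev}, where it is used together with an extra or an optimistic step. Other forms of averaging and negative momentum are known to stabilize deterministic methods \cite{Golden,SWA}. Under similarity, \texttt{Three Pillars} \cite{TP} and \texttt{SVOGS} \cite{SVOGS} use local steps to remove $L$ from the cost. We do not lower their bound. We determine for which $\alpha$ it is attained, and this range can include $\alpha=0$.

Two tools in our proofs are borrowed. The weighted sum of three subgradient inequalities in Lemma~\ref{lem:energy} follows \cite{PEG,Chang}. The lower bounds use the boundary locus method from the stability theory of multistep schemes \cite{HW}. The main new step is Lemma~\ref{lem:speed}, which bounds the speed of the iterates by their distance from the random reference point.

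\section{Problem setup and assumptions}

\subsection{Variational inequality}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Device $m$ holds an operator $F_m:\R^d\to\R^d$, and $F=\frac1M\sum_{m=1}^MF_m$. We seek $z^*\in\operatorname{dom}g$ such that
\begin{equation}\label{eq:VI}
\ip{F(z^*)}{z-z^*}+g(z)-g(z^*)\ge0\qquad\text{for all }z\in\R^d.
\end{equation}
We take $M\ge3$, and $d$ even and divisible by $M$.

\subsection{Examples}

\textbf{Example 1 [Saddle point problems].} The convex-concave problem $\min_x\max_y f(x,y)+g_1(x)-g_2(y)$ has the form \eqref{eq:VI} with $F=(\nabla_xf,-\nabla_yf)$ and $g=g_1+g_2$. Indicator functions give constraints.

\smallskip\noindent
\textbf{Example 2 [Bilinear games].} Let $x,y\in\R^{d/2}$ and
\[
f_m(x,y)=\tfrac\mu2\sq x-(\omega+\ell_m\delta)\ip xy-\tfrac\mu2\sq y,\qquad \ell_m\in\{0,\pm1\},\quad \textstyle\sum_m\ell_m=0.
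\]
In the complex notation $z=x+iy$, this problem is
\begin{equation}\label{eq:bil}
F_m(z)=(\mu+i\omega+i\ell_m\delta)z,\qquad g=0,\qquad z^*=0.
\end{equation}
It satisfies the assumptions below whenever $|\mu+i\omega|\le L$. All our lower bounds use problems of this form.

\subsection{Assumptions}

We keep the assumptions of \cite{BG}. Each inequality is required for all $z,z'\in\R^d$.

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\begin{assumption}[Lipschitzness]\label{as:L}
$\|F(z)-F(z')\|\le L\|z-z'\|$.
\end{assumption}
\begin{assumption}[Strong monotonicity]\label{as:mu}
$\ip{F(z)-F(z')}{z-z'}\ge\mu\sq{z-z'}$.
\end{assumption}
\begin{assumption}[$\delta$-relatedness]\label{as:delta}
For every $m$,
\[
\|(F_m-F)(z)-(F_m-F)(z')\|\le\delta\|z-z'\|.
\]
\end{assumption}

Unless stated otherwise, $0<\mu\le L$. We fix any $\bar\alpha\ge1$ and let $\alpha\in[0,\bar\alpha]$. The letters $c,C$ denote positive constants that depend only on $\bar\alpha$ and may change from line to line.

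\section{Main part}

Algorithm \ref{alg} restates the pseudocode of \cite{BG}. The parameter $\gamma$ is both the weight of the negative momentum and the probability of an uncompressed round. As in \cite{BG}, we take $0<\gamma\le1/8$.

\begin{algorithm}[h]
\caption{\texttt{Optimistic MASHA} \cite{BG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} stepsize $\eta$, momentum $\gamma$, optimism $\alpha$
\State Set $z^{-1}=w^{-1}=w^0=z^0$ and collect $F(z^0)$
\For{$k=0,1,2,\dots$}
\State Draw new compressors $Q_1,\dots,Q_M$ and an independent $b_k\sim\mathrm{Bernoulli}(\gamma)$
\State Device $m$ forms $a_m^k=F_m(z^k)-F_m(w^{k-1})+\alpha[F_m(z^k)-F_m(z^{k-1})]$
\State Device $m$ sends $Q_m(a_m^k)$
\State $\Delta^k=F(w^{k-1})+\frac1M\sum_mQ_m(a_m^k)$
\State $z^{k+1}=\prox_{\eta g}\big(z^k+\gamma(w^k-z^k)-\eta\Delta^k\big)$\label{line:z}
\State If $b_k=1$, set $w^{k+1}=z^k$ and collect $F(w^{k+1})$; otherwise set $w^{k+1}=w^k$
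\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Permutation compressors \cite{Perm}]
Cut a uniformly random permutation of $\{1,\dots,d\}$ into $M$ blocks of equal length. The vector $Q_m(a)$ agrees with $Ma$ on the coordinates in block $m$ and is zero elsewhere.
\end{definition}

\begin{lemma}[see \cite{Perm}]\label{lem:perm}
Let $\bar a=\frac1M\sum_ma_m$ and $\hat a=\frac1M\sum_mQ_m(a_m)$. Then $\E\hat a=\bar a$ and $\E\sq{\hat a-\bar a}=\frac1M\sum_m\sq{a_m-\bar a}$.
\end{lemma}
Indeed, each coordinate of $\hat a$ is copied from a uniformly random $a_m$.

The largest useful value of $\eta L$ turns out to have the order
\begin{equation}\label{eq:phi}
\phi(\alpha,\gamma)=
\begin{cases}
\Big(\dfrac{\gamma}{1-2\alpha+\sqrt\gamma}\Big)^{1/2},&\alpha\le\frac12,\\[2ex]
\big(2\alpha-1+\sqrt\gamma\big)^{1/2},&\alpha\ge\frac12.
\end{cases}
\end{equation}
Here is the intuition. On a rotation with small $h=\eta L$, an optimistic step multiplies the squared norm by about $1+(1-2\alpha)h^2+\mathrm{const}\cdot h^4$. Negative momentum removes a fraction of order $\gamma$. The two effects balance at $h\asymp\phi(\alpha,\gamma)$. At $\alpha=1/2$ the step is the two-step Adams--Bashforth scheme, the quadratic term vanishes, and $\phi=\gamma^{1/4}$.

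Our main theorem shows that nonlinearity and the composite term cost only a constant factor compared with this calculation.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:L}--\ref{as:delta} hold. There is $c_0>0$, depending only on $\bar\alpha$, such that if
\[
0<\gamma\le c_0,\qquad 0<\eta\le c_0\min\Big\{\frac{\sqrt\gamma}\delta,\ \frac{\phi(\alpha,\gamma)}L\Big\},
\]
then the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:rate}
\E\sq{z^k-z^*}\le C\exp\big(-c\min\{\gamma,\eta\mu\}\,k\big)\sq{z^0-z^*}.
\end{equation}
If $\mu=0$ and $z^*$ is any solution, the same parameters give
\begin{equation}\label{eq:res}
\sum_{k\ge1}\E\dist^2\big(0,F(z^k)+\partial g(z^k)\big)\le C\Big(\frac1{\eta^2}+\frac{L^2}\gamma\Big)\sq{z^0-z^*}.
\end{equation}
\end{theorem}
See Appendix \ref{app:upper} for the proof.

To state the converse, fix the problem constants and the parameters. Let $K(\varepsilon)$ be the least $K$ such that $\E\sq{z^k-z^*}\le\varepsilon\sq{z^0-z^*}$ for all $k\ge K$, all problems satisfying the assumptions and all $z^0$. The number of iterations per digit of accuracy is
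\[
N=N(\alpha,\gamma,\eta)=\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\in[0,\infty].
\]

\begin{theorem}\label{th:lower}
For every $0<\gamma\le1/8$ and every $\eta>0$,
\[
N(\alpha,\gamma,\eta)\ge c\Big[\frac1\gamma+\frac\delta{\sqrt\gamma\,\mu}+\frac L{\phi(\alpha,\gamma)\,\mu}\Big].
\]
\end{theorem}
The proof is in Appendix \ref{app:lower}. For $\gamma\le c_0$, the largest stepsize in Theorem \ref{th:upper} attains this bound up to a constant.

In one iteration a device sends $\frac1M+\gamma$ full vectors in expectation. The best communication cost per digit is therefore
\[
I(\alpha)=\inf_{\gamma,\eta}\Big(\frac1M+\gamma\Big)N(\alpha,\gamma,\eta).
\]

\begin{corollary}\label{cor:main}
Uniformly in $\alpha\in[0,\bar\alpha]$,
\[
I(\alpha)=\Theta\Big(1+\frac\delta{\sqrt M\mu}+\frac L{M\phi(\alpha,1/M)\,\mu}\Big).
\]
For fixed $\alpha$, the factor $M\phi(\alpha,1/M)$ has order $M^{1/2}$ if $\alpha<1/2$, order $M^{3/4}$ if $\alpha=1/2$, and order $M$ if $\alpha>1/2$.
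\end{corollary}
\begin{proof}
Definition \eqref{eq:phi} gives
\begin{equation}\label{eq:scale}
\phi(\alpha,\gamma)\le\phi(\alpha,t\gamma)\le\sqrt t\,\phi(\alpha,\gamma)\qquad(t\ge1).
\end{equation}
For the upper bound take $\gamma=c_0/M$. For the lower bound use Theorem \ref{th:lower}, the inequality $(\frac1M+\gamma)/\sqrt\gamma\ge2/\sqrt M$, and $\phi(\alpha,\gamma)\le(1+M\gamma)\phi(\alpha,1/M)$. \qed
\end{proof}

We now add local steps. Suppose that the server holds $F_1$ and that $F_1$ is monotone. Replace line \ref{line:z} by
\begin{equation}\label{eq:local}
\begin{aligned}
\tilde\Delta^k&=\Delta^k-F_1(z^k)-\alpha[F_1(z^k)-F_1(z^{k-1})],\\
z^{k+1}&=(\mathrm{Id}+\eta F_1+\eta\partial g)^{-1}\big(z^k+\gamma(w^k-z^k)-\eta\tilde\Delta^k\big).
\end{aligned}
\end{equation}
The server solves this subproblem without communication. This is the step of \texttt{SVOGS} \cite{SVOGS}, with permutation compressors in place of device sampling. Define $N_{\rm loc}$ and $I_{\rm loc}$ for this variant as above.

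\begin{theorem}\label{th:local}
Let Assumptions \ref{as:L}--\ref{as:delta} hold with $\delta\le L$. There is $c_0>0$, depending only on $\bar\alpha$, such that the variant \eqref{eq:local} satisfies \eqref{eq:rate} whenever
\[
0<\gamma\le c_0,\qquad 0<\eta\le c_0\min\Big\{\frac{\sqrt\gamma}\delta,\ \frac\mu{(1-\alpha)^2\gamma\delta^2}\Big\}.
\]
Conversely, for every $0<\gamma\le1/8$ and every $\eta>0$,
\[
N_{\rm loc}(\alpha,\gamma,\eta)\ge c\Big[\frac1\gamma+\frac\delta{\sqrt\gamma\,\mu}+(1-\alpha)^2\gamma\frac{\delta^2}{\mu^2}\Big].
\]
\end{theorem}
The proof is in Appendix \ref{app:local}.

\begin{corollary}\label{cor:local}
For $\delta\le L$, uniformly in $\alpha\in[0,\bar\alpha]$,
\[
I_{\rm loc}(\alpha)=\Theta\Big(1+\frac\delta{\sqrt M\mu}+\frac{|1-\alpha|^{2/3}}M\Big(\frac\delta\mu\Big)^{4/3}\Big).
\]
\end{corollary}
\begin{proof}
For the upper bound take $\gamma=c_0\min\{1/M,((1-\alpha)^2\delta/\mu)^{-2/3}\}$. The first two terms of the lower bound follow as in Corollary \ref{cor:main}. For the third, apply $A+B\ge A^{2/3}B^{1/3}$ to the last two terms in Theorem \ref{th:local}. \qed
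\end{proof}

Finally, the same lemmas settle the critical case on a single device. For $\gamma=\delta=0$ and $\alpha=1/2$, Algorithm \ref{alg} reduces to
\begin{equation}\label{eq:AB}
z^{k+1}=\prox_{\eta g}\big(z^k-\tfrac32\eta F(z^k)+\tfrac12\eta F(z^{k-1})\big).
\end{equation}

\begin{theorem}\label{th:single}
Under Assumptions \ref{as:L} and \ref{as:mu} with $L\ge10\mu$, the iteration \eqref{eq:AB} has $\inf_\eta N=\Theta\big((L/\mu)^{4/3}\big)$.
\end{theorem}
The proof is in Appendix \ref{app:single}.

\medskip\noindent
\textbf{Discussion in terms of compression.} Suppose that the term with $L$ dominates. Compared with \texttt{MASHA}, Algorithm \ref{alg} then saves nothing for $\alpha<1/2$, a factor $M^{1/4}$ for $\alpha=1/2$, and a factor $M^{1/2}$ for $\alpha>1/2$. The critical rate persists in the window $|\alpha-1/2|=O(M^{-1/2})$.

\smallskip\noindent
\textbf{Discussion in terms of data similarity.} Take $\delta\asymp L/\sqrt b$ as in \cite{BG}, where $b$ is the local sample size, and let $L/\mu$ be large. The choice $\alpha=1/2$ loses only a constant factor exactly when $b=O(\sqrt M)$. In the regime $b\ge M$ emphasized in \cite{BG}, it loses a factor of order $M^{1/4}$. When $\delta\asymp L$, optimism is not needed at all.

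The last observation also applies to finite sums. Theorem \ref{th:upper} uses the compressors only through Lemma \ref{lem:perm}, which remains true when $\hat a$ is one uniformly sampled $a_m$. For $M$ components that are $L$-Lipschitz, the method with $\alpha=0$ thus needs $O((M+\sqrt ML/\mu)\log\frac1\varepsilon)$ evaluations. This is the rate of \cite{AM,Kovalev}, obtained without an extra or an optimistic step.

\smallskip\noindent
\textbf{Discussion in terms of local steps.} With local steps, nothing special happens at $\alpha=1/2$. The best known cost $O(1+\delta/(\sqrt M\mu))$ is attained exactly when $(1-\alpha)^2\delta/\mu=O(M^{3/2})$. Thus $\alpha=0$ suffices for $\delta/\mu\le M^{3/2}$, while $\alpha=1$ is the only fixed value that suffices for all problems.

\section{A bilinear example}

We give an explicit run that contradicts Theorem 1 of \cite{BG}. That theorem allows any $\gamma\le1/8$ and prescribes $\alpha=1/2$. For identical devices its stepsize is $\eta=1/(8L)$.

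\begin{proposition}
Consider \eqref{eq:bil} with $\delta=0$, $\omega>0$, $L=|\mu+i\omega|$ and sufficiently small $\mu/L>0$. Let $\alpha=1/2$, $\eta=1/(8L)$, $\gamma\le2\cdot10^{-5}$ and $z^0\ne0$. Then the iterates of Algorithm \ref{alg} are unbounded for every realization of the permutations and coins.
\end{proposition}
\begin{proof}
Put $f=\eta(\mu+i\omega)$, so $|f|=1/8$. The compression is exact, and
\[
z^{k+1}=(1-\tfrac32f)z^k+\tfrac12fz^{k-1}+\gamma(w^k-z^k).
\]
Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-(1-\frac32f)\lambda-\frac12f$. For $f=i/8$ they are $(16-3i\pm\sqrt{247-32i})/32$, and the larger modulus lies between $1.000062$ and $1.000064$. By continuity, $|\lambda_1|>1+6\cdot10^{-5}$ for small $\mu/L$. Since $|\lambda_1\lambda_2|=1/16$, we have $|\lambda_2|<1/16$.

The vectors $x^k=z^k-\lambda_2z^{k-1}$ satisfy
\[
x^0=(1-\lambda_2)z^0,\qquad x^{k+1}=\lambda_1x^k+\gamma(w^k-z^k).
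\]
Suppose $\|x^0\|\le\dots\le\|x^k\|$. From $z^j=x^j+\lambda_2z^{j-1}$ we get $\|z^j\|\le\frac{16}{15}\|x^k\|$ for all $j\le k$. The point $w^k$ is one of these $z^j$. Hence
\[
\|x^{k+1}\|\ge\big(|\lambda_1|-\tfrac{32}{15}\gamma\big)\|x^k\|\ge(1+10^{-5})\|x^k\|,
\]
and induction completes the proof. \qed
\end{proof}

With the recommended $\gamma=1/M$, the example applies for $M\ge5\cdot10^4$. The experiments in \cite{BG} use $M=10$, far below this range.

The gap in the proof in \cite{BG} is in the contraction step for the Lyapunov function. Its terms are multiplied by different factors, and each factor is then replaced by their maximum. The term multiplied by $\alpha$ is an inner product and can be negative, so this replacement is invalid. Choosing $\alpha$ equal to the contraction factor, as in \cite{SVOGS}, avoids the problem but forces $\alpha$ to be close to $1$.

\section{Conclusion}

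We determined the communication cost of \texttt{Optimistic MASHA} for every amount of optimism. Negative momentum alone makes the method converge with a suitable stepsize. The full benefit of similarity requires more than half optimism, and exactly half gives the intermediate exponent $3/4$. With local steps, the loss is governed by $|1-\alpha|$. In all these cases bilinear games are the worst problems, up to constant factors. We have not optimized the constants, and our lower bounds concern these algorithms rather than arbitrary protocols.

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

In all appendices we translate the problem so that $z^*=0$, and we write iteration numbers as subscripts. Put
\begin{gather*}
h=\eta L,\qquad \sigma=\eta\delta,\qquad \nu=\eta\mu,\qquad s_k=z_{k+1}-z_k,\qquad y_k=z_k-w_k,\\
\xi_k=\eta(\Delta^k-\E_k\Delta^k),\qquad e_k=-\gamma y_k-\xi_k.
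\end{gather*}
Here $\E_k$ conditions on everything before iteration $k$. For a sequence $a_k$, write $\D[a_k]=a_{k+1}-a_k$. Each iterate takes finitely many values, so no integrability issue arises.

By Lemma \ref{lem:perm}, $\E_k\Delta^k=F(z_k)+\alpha(F(z_k)-F(z_{k-1}))$. The same lemma, Assumption \ref{as:delta} and the identity $z_k-w_{k-1}=y_{k-1}+s_{k-1}$ give, as in \cite{BG},
\begin{equation}\label{eq:var}
\E_ke_k=-\gamma y_k,\qquad
\E_k\sq{e_k}\le\gamma^2\sq{y_k}+2\sigma^2\big(\sq{y_{k-1}+s_{k-1}}+\alpha^2\sq{s_{k-1}}\big).
\end{equation}

In this appendix $h,\sigma\le1$. Define
\begin{gather*}
u(z)=\eta(F(z)-F(0)),\qquad G(z)=\eta\big(g(z)-g(0)+\ip{F(0)}z\big),\\
u_k=u(z_k),\qquad v_k=u_{k+1}-u_k,\qquad G_k=G(z_k).
\end{gather*}
The function $G$ is convex, and $G\ge G(0)=0$ by \eqref{eq:VI}. The assumptions give
\[
\ip{u_k}{z_k}\ge\nu\sq{z_k},\qquad \ip{v_k}{s_k}\ge0,\qquad \|v_k\|\le h\|s_k\|.
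\]
The optimality condition for line \ref{line:z} is
\begin{equation}\label{eq:p}
p_{k+1}:=e_k-s_k-u_k-\alpha v_{k-1}\in\partial G(z_{k+1}),\qquad k\ge0.
\end{equation}

For $1\le j<n$, set
\begin{gather*}
X_j=\sum_{k=j-2}^j\E\big(\sq{z_k}+\sq{w_k}\big),\\
Z=\sum_{k=j}^{n-1}\E\sq{z_k},\qquad Y=\sum_{k=j}^{n-1}\E\sq{y_k},\qquad S=\sum_{k=j}^{n-1}\E\sq{s_k}.
\end{gather*}
For $k=j-2,j-1$, the quantities $\E\sq{s_k}$ and $\E\sq{y_k}$ are at most $2X_j$. Thus \eqref{eq:var} yields
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{k=j-2}^{n-1}\E\sq{v_k}+\sum_{k=j-1}^{n-1}\E\sq{e_k}
\le C\big[X_j+(h^2+\sigma^2)S+(\gamma^2+\sigma^2)Y\big].
\end{equation}
Also, by convexity, \eqref{eq:var} and \eqref{eq:p},
\begin{equation}\label{eq:Gj}
\E G_j\le\E\ip{p_j}{z_j}\le CX_j.
\end{equation}

The first lemma isolates the coefficient $1-2\alpha$. It is important that its error is of order $h^2$ rather than $h$.

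\begin{lemma}\label{lem:energy}
There is a constant $C_1$, depending only on $\bar\alpha$, such that
\begin{multline*}
\tfrac12\E\sq{z_n}+\E\sq{w_n}+2\nu Z+\tfrac\gamma2Y\\
\le CX_j+\big(1-2\alpha+C_1(h^2+\gamma+\sigma^2)\big)S+C(\gamma^2+\sigma^2)Y.
\end{multline*}
\end{lemma}
\begin{proof}
For $k\ge1$, convexity gives
\begin{gather*}
\ip{p_{k+1}}{z_{k+1}}\ge G_{k+1},\qquad \ip{p_{k+1}}{s_k}\ge G_{k+1}-G_k,\\
-\ip{p_k}{s_k}\ge G_k-G_{k+1}.
\end{gather*}
Add these with weights $1,\alpha,1$ and drop $G_k\ge0$:
\begin{equation}\label{eq:three}
\alpha\D[G_k]\le\ip{p_{k+1}}{z_{k+1}+\alpha s_k}-\ip{p_k}{s_k}.
\end{equation}
Substitute \eqref{eq:p}. The right side splits as $R^s+R^u+R^e$, where
\begin{align*}
R^s&=-\ip{s_k}{z_{k+1}+\alpha s_k}+\ip{s_{k-1}}{s_k},\\
R^u&=-\ip{u_k+\alpha v_{k-1}}{z_{k+1}+\alpha s_k}+\ip{u_{k-1}+\alpha v_{k-2}}{s_k},\\
R^e&=\ip{e_k}{z_{k+1}+\alpha s_k}-\ip{e_{k-1}}{s_k}.
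\end{align*}
Let $t_k=s_k-s_{k-1}$. Expanding the inner products gives
\begin{align*}
2R^s&=-\D\big[\sq{z_k}+\sq{s_{k-1}}\big]+(1-2\alpha)\sq{s_k}-\sq{t_k},\\
R^e&=\D\big[\ip{e_{k-1}}{s_{k-1}}\big]+\ip{e_k}{z_k+\alpha s_{k-1}}+\ip{\alpha e_k-e_{k-1}}{t_k}.
\end{align*}
Since $\ip{v_{k-1}}{z_{k+1}}=\D[\ip{u_{k-1}}{z_k}]-\ip{u_{k-1}}{s_k}$, we also have
\begin{align*}
R^u={}&-\ip{u_k}{z_k}-\alpha\D\big[\ip{u_{k-1}}{z_k}\big]-(1+\alpha+\alpha^2)\ip{v_{k-1}}{s_k}+\alpha\ip{v_{k-2}}{s_k}\\
={}&-\ip{u_k}{z_k}-\alpha\D\big[\ip{u_{k-1}}{z_k}+\ip{v_{k-2}}{s_{k-1}}\big]\\
&-(1+\alpha^2)\ip{v_{k-1}}{s_{k-1}}+\ip{\alpha v_{k-2}-(1+\alpha^2)v_{k-1}}{t_k}.
\end{align*}
The term with $\ip{v_{k-1}}{s_{k-1}}$ is nonpositive. In $2(R^s+R^u+R^e)$, the terms containing $t_k$ add up to
\[
2\ip{\rho_k}{t_k}-\sq{t_k}\le\sq{\rho_k},\qquad
\rho_k=\alpha v_{k-2}-(1+\alpha^2)v_{k-1}+\alpha e_k-e_{k-1}.
\]
By \eqref{eq:var} and the update of $w_k$,
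\begin{align}
\E_k\big(2\ip{e_k}{z_k}+\D[\sq{w_k}]\big)&=-\gamma\sq{y_k},\label{eq:mom}\\
2\alpha\E_k\ip{e_k}{s_{k-1}}&\le\tfrac\gamma2\sq{y_k}+2\alpha^2\gamma\sq{s_{k-1}}.\notag
\end{align}
Collect the telescoping terms in
\begin{align*}
\Psi_k={}&\sq{z_k}+\sq{w_k}+\sq{s_{k-1}}+2\alpha G_k\\
&+2\alpha\ip{u_{k-1}}{z_k}+2\ip{\alpha v_{k-2}-e_{k-1}}{s_{k-1}}.
\end{align*}
Twice inequality \eqref{eq:three} now gives
\begin{multline}\label{eq:drift}
\E\D[\Psi_k]\le\E\big[-2\nu\sq{z_k}-\tfrac\gamma2\sq{y_k}+(1-2\alpha)\sq{s_k}\\
+2\alpha^2\gamma\sq{s_{k-1}}+\sq{\rho_k}\big].
\end{multline}
At the left endpoint, $\E\Psi_j\le CX_j$ by \eqref{eq:var} and \eqref{eq:Gj}. At the right endpoint, $G_n\ge0$ and $\ip{u_{n-1}}{z_n}\ge-\ip{v_{n-1}}{z_n}$. Young's inequality then gives
\[
\Psi_n\ge\tfrac12\sq{z_n}+\sq{w_n}-2\alpha^2\sq{v_{n-1}}-\sq{\alpha v_{n-2}-e_{n-1}}.
\]
The expectations of the two subtracted terms, and the sum $\sum_{k=j}^{n-1}\E\sq{\rho_k}$, are at most $C\Xi$. Sum \eqref{eq:drift} over $j\le k<n$ and apply \eqref{eq:Xi}. \qed
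\end{proof}

For $\alpha\le1/2$, the coefficient of $S$ is positive. The next lemma lets the momentum term $\gamma Y$ absorb it.

\begin{lemma}\label{lem:speed}
If $0<\gamma\le1/8$ and $h,\sigma\le c$ for a small enough $c$, then
\[
S\le C\Big(1+\frac{h^2}\gamma\Big)X_j+C(h^2+\gamma^2+\sigma^2)Y.
\]
\end{lemma}
\begin{proof}
Freeze the operator at a reference point $w$ and consider
\[
\Phi_w(z)=G(z)+\ip{u(w)}{z-w}+2\gamma\sq{z-w},\qquad
\Lambda(z,w)=\Phi_w(z)-\min\Phi_w\ge0.
\]
We follow $\Lambda(z_k,w_k)$, changing first its second argument and then its first.

For $k\ge1$, the vector
\begin{equation}\label{eq:r}
r_k:=u_k+p_k=-s_{k-1}+e_{k-1}+v_{k-1}-\alpha v_{k-2}
\end{equation}
is a subgradient of $\Phi_{z_k}$ at $z_k$. This function is $4\gamma$-strongly convex, so $\Lambda(z_k,z_k)\le\sq{r_k}/(8\gamma)$. The reference point is refreshed with probability $\gamma$. Therefore
\begin{equation}\label{eq:movew}
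\begin{aligned}
\E_k\Lambda(z_k,w_{k+1})-\Lambda(z_k,w_k)&\le\tfrac18\sq{r_k}\\
&\le\tfrac14\sq{s_{k-1}}+\tfrac14\sq{e_{k-1}+v_{k-1}-\alpha v_{k-2}}.
\end{aligned}
\end{equation}

Now write $w=w_{k+1}$. For either value of the coin, $\|z_k-w\|\le\|y_k\|$. By convexity of $G$ and \eqref{eq:p},
\begin{align}
&\Lambda(z_{k+1},w)-\Lambda(z_k,w)\le\ip{p_{k+1}+u(w)+4\gamma(z_k-w)}{s_k}+2\gamma\sq{s_k}\notag\\
&\quad=-(1-2\gamma)\sq{s_k}+\ip{e_k-\alpha v_{k-1}+u(w)-u_k+4\gamma(z_k-w)}{s_k}\notag\\
&\quad\le-\tfrac12\sq{s_k}+C\big(\sq{e_k}+\sq{v_{k-1}}+(h^2+\gamma^2)\sq{y_k}\big).\label{eq:movez}
\end{align}
Add \eqref{eq:movew} and \eqref{eq:movez}, take expectations and sum. Since $\Lambda\ge0$,
\[
\tfrac14S\le\E\Lambda(z_j,w_j)+CX_j+C\Xi+C(h^2+\gamma^2)Y.
\]
From $G\ge0$ we get $\min\Phi_w\ge-h^2\sq w/(8\gamma)$. Together with \eqref{eq:Gj}, this gives $\E\Lambda(z_j,w_j)\le C(1+h^2/\gamma)X_j$. Insert \eqref{eq:Xi}. For small $h$ and $\sigma$, the resulting term $C(h^2+\sigma^2)S$ is at most $S/8$ and can be moved to the left. \qed
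\end{proof}

\begin{lemma}\label{lem:restart}
Let $0<\theta\le1$. Suppose that for all $1\le j<n$,
\[
\E\big(\sq{z_n}+\sq{w_n}\big)+\theta\sum_{k=j}^{n-1}\E\big(\sq{z_k}+\sq{w_k}\big)\le CX_j.
\]
Then $X_k\le Ce^{-c\theta k}X_1$ for all $k\ge1$.
\end{lemma}
\begin{proof}
The hypothesis gives $X_n\le CX_k$ for $n\ge k\ge1$, and $\sum_{k\ge j}X_k\le CX_j/\theta$. Hence
\[
(n-j+1)X_n\le C\sum_{k=j}^nX_k\le CX_j/\theta.
\]
Thus $X_k$ is halved every $\lceil2C/\theta\rceil$ iterations, and grows by at most a constant factor in between. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:upper}]
Write $\phi=\phi(\alpha,\gamma)$. We have $\gamma\le c_0$, $\sigma^2\le c_0^2\gamma$ and $h\le c_0\phi\le Cc_0$. So Lemmas \ref{lem:energy} and \ref{lem:speed} apply for small $c_0$, with constants independent of $c_0$. Put
\[
a=\max\{0,\ 1-2\alpha+C_1(h^2+\gamma+\sigma^2)\}\le C.
\]
We claim that $a\phi^2\le C\gamma$.

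If $\alpha\le1/2$, then $\phi^2\le\sqrt\gamma$, so $a\le C(1-2\alpha+\sqrt\gamma)=C\gamma/\phi^2$.

If $\alpha>1/2$, take $C_1c_0^2\le1/2$. Then $a\le\max\{0,-\frac12(2\alpha-1)+C\sqrt\gamma\}$. Either $a=0$, or both $a$ and $\phi^2$ are at most $C\sqrt\gamma$. This proves the claim.

It follows that $ah^2\le Cc_0^2\gamma$. By Lemma \ref{lem:speed}, $aS\le CX_j+Cc_0\gamma Y$. For small enough $c_0$, Lemma \ref{lem:energy} becomes
\begin{equation}\label{eq:star}
\E\big(\sq{z_n}+\sq{w_n}\big)+\nu Z+\gamma Y\le CX_j.
\end{equation}
Since $\sq{z_k}+\sq{w_k}\le3\sq{z_k}+2\sq{y_k}$, Lemma \ref{lem:restart} applies with $\theta=\min\{\gamma,\nu\}$. Finally, $z_1=\prox_G(z_0-u_0)$ and $\prox_G(0)=0$, so $X_1\le C\sq{z_0}$. This proves \eqref{eq:rate}.

Inequality \eqref{eq:star} also holds for $\mu=0$. With $j=1$ it gives $Y\le CX_1/\gamma$, and then $S\le C(1+h^2/\gamma)X_1$ by Lemma \ref{lem:speed}. By \eqref{eq:r} and \eqref{eq:Xi},
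\[
\sum_{k=1}^{n-1}\E\sq{r_k}\le C(X_1+S+\Xi)\le C(1+h^2/\gamma)\sq{z_0}.
\]
As $r_k/\eta\in F(z_k)+\partial g(z_k)$, this proves \eqref{eq:res}. \qed
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We use the games \eqref{eq:bil} with $z_0\ne0$. Lemmas \ref{lem:char}--\ref{lem:noise} cover both Algorithm~\ref{alg} and the variant \eqref{eq:local}; for the latter, read $N_{\rm loc}$ for $N$. We may assume $N<\infty$. By the definition of $N$, every admissible problem then satisfies
\begin{equation}\label{eq:decay}
\limsup_{k\to\infty}\big(\E\sq{z_k}\big)^{1/k}\le e^{-1/N}<1,
\end{equation}
where $e^{-1/0}=0$.

Put $f=\eta(\mu+i\omega)$ and split it into an explicit part $f_0$ and an implicit part $f_1=f-f_0$. For Algorithm \ref{alg}, $f_0=f$. For the variant \eqref{eq:local}, $f_0=-i\ell_1\sigma$. Define
\[
\chi(\lambda)=(\lambda-1)\Big(1+\frac\gamma{\lambda-1+\gamma}\Big)+f_0\Big(1+\alpha-\frac\alpha\lambda\Big)+f_1\lambda,
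\qquad\lambda\notin\{0,1-\gamma\}.
\]

\begin{lemma}\label{lem:char}
If $|f|\le h$, then every zero of $\chi$ satisfies $|\lambda|\le e^{-1/(2N)}$. In particular, there are no zeros with $|\lambda|\ge1$.
\end{lemma}
\begin{proof}
We have $\E z_k=m_kz_0$ and $\E w_k=m_k'z_0$, where $m_{-1}=m_0=m_0'=1$ and
\begin{align*}
(1+f_1)m_{k+1}&=m_k+\gamma(m_k'-m_k)-f_0\big((1+\alpha)m_k-\alpha m_{k-1}\big),\\
m_{k+1}'&=(1-\gamma)m_k'+\gamma m_k.
\end{align*}
The sequences $1-m_k$ and $1-m_k'$ have zero initial values. They obey the same equations, with $f$ added to the right side of the first. Multiply by $\lambda^{-k}$ and sum over $k\ge0$. For large $|\lambda|$ this gives $\chi(\lambda)\sum_{k\ge0}(1-m_k)\lambda^{-k}=f\lambda/(\lambda-1)$, that is,
\[
\chi(\lambda)\Big(\lambda-(\lambda-1)\sum_{k\ge0}m_k\lambda^{-k}\Big)=f\lambda.
\]
By \eqref{eq:decay} and Jensen's inequality, the series is analytic for $|\lambda|>e^{-1/(2N)}$. The identity extends to that region, wherever $\chi$ is defined. Its right side is nonzero there, because $\re f=\nu>0$. \qed
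\end{proof}

\begin{lemma}\label{lem:slow}
$N\ge\frac14\max\{1/\gamma,1/\nu\}$.
\end{lemma}
\begin{proof}
Take $\omega=0$ and all $\ell_m=0$. Then $\chi(1)=\nu>0$, and $\chi(\lambda)\to-\infty$ as $\lambda\downarrow1-\gamma$. So $\chi$ has a zero in $(1-\gamma,1)$. On this interval $\chi(\lambda)\le\lambda-1+\nu$. Hence the zero is at least $1-\theta$, where $\theta=\min\{\gamma,\nu\}\le1/8$. Lemma \ref{lem:char} gives $1/(2N)\le-\log(1-\theta)\le2\theta$. \qed
\end{proof}

\begin{lemma}\label{lem:noise}
If $\delta>3\mu$, then $\nu<1$ and $\sigma^2\le C(\gamma+\nu)$.
\end{lemma}
\begin{proof}
Take $\omega=0$ and $\ell_1=0$. Since $M\ge3$, we can choose at least $M/2$ of the $\ell_m$ to be nonzero. Put $x_k=(1+\alpha)z_k-\alpha z_{k-1}-w_{k-1}$. The equality in Lemma~\ref{lem:perm} gives $\E_k\sq{\xi_k}=\tilde\sigma^2\sq{x_k}$, with $\tilde\sigma^2\ge\sigma^2/2$. Both methods take the form
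\[
z_{k+1}=Az_k+Bz_{k-1}+\varrho(\gamma w_k-\xi_k).
\]
For Algorithm \ref{alg}, $(A,B,\varrho)=(1-\gamma-(1+\alpha)\nu,\ \alpha\nu,\ 1)$. For \eqref{eq:local}, $(A,B,\varrho)=(\frac{1-\gamma}{1+\nu},\ 0,\ \frac1{1+\nu})$. With $\tau=\gamma+(1+\alpha)\nu$, in both cases
\[
A\ge1-\tau,\qquad B\ge0,\qquad \varrho\ge1/(1+\nu).
\]

Given the coins, the recursion is linear. Thus
\[
x_k=a_kz_0-\sum_{j<k}a_{k,j}\xi_j,
\]
where the real coefficients depend only on the coins. The coefficient $a_{k,j}$ is a function of $b_{j+1},\dots,b_{k-1}$. It is independent of $\xi_j$, and $W_{k-j}:=\E a_{k,j}^2$ depends only on $k-j$. Conditionally on all coins, the $\xi_j$ are martingale differences. Therefore $V_k=\E\sq{x_k}$ satisfies
\[
V_k\ge\tilde\sigma^2\sum_{j<k}W_{k-j}V_j.
\]
The sum $\sum_kV_k$ is positive, since $x_1=(1+\alpha)(z_1-z_0)\ne0$. It is finite by \eqref{eq:decay} and the identity $\E\sq{w_{k+1}}=(1-\gamma)\E\sq{w_k}+\gamma\E\sq{z_k}$. Summing over $k$ gives
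\begin{equation}\label{eq:renew}
\sigma^2\sum_{n\ge1}W_n\le2.
\end{equation}
Now $W_1=(1+\alpha)^2\varrho^2$, so $\sigma\le\sqrt2(1+\nu)$. As $\sigma>3\nu$, this forces $\nu<1$, and hence $\varrho\ge1/2$.

If $\tau>1/(1+2\alpha)$, the bound $\sigma^2\le8$ already proves the lemma. Otherwise, consider the event $b_{j+1}=\dots=b_{j+n-1}=0$. It has probability at least $(1-\tau)^{n-1}$. On this event $\xi_j$ has not reached the reference point, so
\[
a_{j+n,j}=(1+\alpha)\zeta_n-\alpha\zeta_{n-1},
\]
where $\zeta_0=0$, $\zeta_1=\varrho$ and $\zeta_{n+1}=A\zeta_n+B\zeta_{n-1}$. We have $\zeta_n\ge(1-\tau)\zeta_{n-1}\ge0$ and $\alpha\le(\alpha+\frac12)(1-\tau)$. Thus $a_{j+n,j}\ge\zeta_n/2\ge(1-\tau)^{n-1}/4$ on this event. Consequently
\[
\sum_{n\ge1}W_n\ge\frac1{16}\sum_{n\ge1}(1-\tau)^{3(n-1)}\ge\frac1{48\tau},
\]
and \eqref{eq:renew} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:rot}
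For Algorithm \ref{alg}, $h\le5$ and $h\le C\phi(\alpha,\gamma+\nu)$.
\end{lemma}
\begin{proof}
Choose $\omega$ with $|f|=h$. The monic cubic $\lambda(\lambda-1+\gamma)\chi(\lambda)$ has roots with sum $2(1-\gamma)-(1+\alpha)f$. If $h>5$, one of them lies outside the closed unit disc, contrary to Lemma \ref{lem:char}.

Next put $\psi(\lambda)=1+\alpha-\alpha/\lambda$. The equation $\chi(\lambda)=0$ is equivalent to $f=\Gamma(\lambda)$, where
\[
\Gamma(\lambda)=\frac{1-\lambda}{\psi(\lambda)}\Big(1+\frac\gamma{\lambda-1+\gamma}\Big).
\]
On the unit circle, $1\le|\psi|\le1+2\alpha$ and $|\lambda-1+\gamma|\ge\gamma$. So $|\Gamma|\le h$ on the arc $|\lambda-1|\le h/3$. If $\re\Gamma=\nu$ at a point of this arc, then $f=\Gamma(\lambda)$ defines an admissible game whose $\chi$ vanishes on the unit circle. This is impossible. Since $\Gamma(1)=0$, continuity gives $\re\Gamma<\nu$ on the whole arc.

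At an endpoint, $q:=|\lambda-1|^2=h^2/9<4$, and
\[
\re\frac{1-\lambda}{\psi(\lambda)}=\frac{q(1-2\alpha+\alpha q)}{2|\psi(\lambda)|^2},\qquad
\Big|\frac{\gamma(\lambda-1)}{\lambda-1+\gamma}\Big|=\Big|\gamma-\frac{\gamma^2}{\lambda-1+\gamma}\Big|\le2\gamma.
\]
With $\tau=\gamma+\nu$ we conclude that
\[
q(1-2\alpha+\alpha q)\le C\tau.
\]
If $\alpha\ge1/2$, then $q^2/2\le(2\alpha-1)q+C\tau$, so $q\le C(2\alpha-1+\sqrt\tau)$. If $\alpha\le1/2$, then $1-2\alpha+\alpha q\ge\max\{1-2\alpha,q/4\}$. Hence $(1-2\alpha)q\le C\tau$ and $q\le C\sqrt\tau$, so $q(1-2\alpha+\sqrt\tau)\le C\tau$. In both cases $q\le C\phi(\alpha,\tau)^2$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:lower}]
Lemma \ref{lem:slow} gives $1/\gamma+1/\nu\le8N$. If $\delta\le3\mu$, then $\delta/(\sqrt\gamma\mu)\le3/\gamma$. Otherwise Lemma \ref{lem:noise} gives $\sigma\le C\sqrt\gamma(1+\nu/\gamma)$. In either case
\begin{equation}\label{eq:deltaterm}
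\frac\delta{\sqrt\gamma\,\mu}=\frac\sigma{\sqrt\gamma\,\nu}\le C\Big(\frac1\nu+\frac1\gamma\Big)\le CN.
\end{equation}
By Lemma \ref{lem:rot} and \eqref{eq:scale}, $h\le C(1+\nu/\gamma)\phi(\alpha,\gamma)$. Therefore
\[
\frac L{\phi(\alpha,\gamma)\mu}=\frac h{\phi(\alpha,\gamma)\nu}\le C\Big(\frac1\nu+\frac1\gamma\Big)\le CN.
\]
Adding the three bounds proves the theorem. \qed
\end{proof}

\section{Proof of Theorem \ref{th:local}}\label{app:local}

Put $\beta=1-\alpha$.

\begin{proof}[of the upper bound]
Let $P=\eta(F-F_1)$, which is $\sigma$-Lipschitz. In this proof $v_k=P(z_{k+1})-P(z_k)$. The bounds \eqref{eq:var} and \eqref{eq:mom} are unchanged, and \eqref{eq:Xi} holds with $\sigma$ in place of $h$. Put $\bar\nu=\min\{\nu,1\}$. For small $c_0$, the stepsize condition gives
\begin{equation}\label{eq:locstep}
\sigma^2\le c_0^2\gamma,\qquad 4\beta^2\gamma\sigma^2\le\bar\nu.
\end{equation}

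By \eqref{eq:local}, the vector $e_k-s_k+v_k-\alpha v_{k-1}$ belongs to $\eta(F+\partial g)(z_{k+1})$. Take its inner product with $2z_{k+1}$ and use strong monotonicity:
\begin{equation}\label{eq:loc1}
\begin{aligned}
2\bar\nu\sq{z_{k+1}}\le{}&-\D\big[\sq{z_k}-2\alpha\ip{v_{k-1}}{z_k}\big]-\sq{s_k}+2\ip{e_k}{z_k}\\
&+2\ip{e_k-\alpha v_{k-1}}{s_k}+2\beta\ip{v_k}{z_{k+1}}.
\end{aligned}
\end{equation}
We split the last inner product at $w_{k+1}$. First,
\[
|\ip{v_k}{z_{k+1}-w_{k+1}}|\le\sigma\|s_k\|(\|s_k\|+\|y_k\|).
\]
Second, let $a_k=\ip{P(z_k)-P(w_k)}{w_k}$. For either value of the coin, $a_{k+1}=(1-b_k)a_k+\ip{v_k}{w_{k+1}}$. Hence
\[
\E\ip{v_k}{w_{k+1}}=\E\big(\D[a_k]+\gamma a_k\big).
\]
Since $|a_k|\le\sigma\|y_k\|(\|y_k\|+\|z_k\|)$, Young's inequality and \eqref{eq:locstep} give
\[
2|\beta|\gamma|a_k|\le\big(\tfrac14+C\sigma\big)\gamma\sq{y_k}+\bar\nu\sq{z_k}.
\]

Define $\Psi_k=\sq{z_k}+\sq{w_k}-2\alpha\ip{v_{k-1}}{z_k}-2\beta a_k$. Combine \eqref{eq:loc1} with \eqref{eq:mom}, and apply Young's inequality to the two remaining mixed terms with $s_k$. We obtain
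\begin{align*}
\E\D[\Psi_k]\le\E\big[&-2\bar\nu\sq{z_{k+1}}+\bar\nu\sq{z_k}-(\tfrac12-C\sigma)\sq{s_k}\\
&-(\tfrac34\gamma-C\gamma\sigma-C\sigma^2)\sq{y_k}+C\sq{e_k}+C\sq{v_{k-1}}\big].
\end{align*}
At the endpoints, $\E\Psi_j\le CX_j$ and
\[
\Psi_n\ge(1-C\sigma)\big(\sq{z_n}+\sq{w_n}\big)-C\sigma\sq{s_{n-1}}.
\]
Sum over $j\le k<n$ and use \eqref{eq:Xi}. For small $c_0$, the error terms are absorbed by $S/2$ and $3\gamma Y/4$. This gives \eqref{eq:star} with $\bar\nu$ in place of $\nu$. Lemma \ref{lem:restart} applies with $\theta=\min\{\gamma,\bar\nu\}=\min\{\gamma,\nu\}$.

It remains to bound $X_1$. At $k=0$ we have $e_0=v_{-1}=0$, so $\ip{v_0-s_0}{z_1}\ge0$. Thus $(1-\sigma)\|z_1\|\le(1+\sigma)\|z_0\|$ and $X_1\le C\sq{z_0}$. \qed
\end{proof}

\begin{proof}[of the lower bound]
Assume $N_{\rm loc}<\infty$. Lemma \ref{lem:slow} and \eqref{eq:deltaterm} give the first two terms. The third is zero if $\beta=0$, and is at most a constant if $\delta\le3\mu$. So let $\beta\ne0$ and $\delta>3\mu$. By Lemma \ref{lem:noise}, $\sigma\le C$.

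Take $\ell_1=-1$, $\ell_2=1$ and all other $\ell_m=0$. Then $f_0=i\sigma$, and $\chi(\lambda)=0$ is equivalent to
\[
f=\Gamma(\lambda):=-\Big(1-\frac1\lambda\Big)\Big[1+\frac\gamma{\lambda-1+\gamma}-i\sigma\Big(1-\frac\alpha\lambda\Big)\Big].
\]
Let $\lambda=e^{i\vartheta}$ with $|\vartheta|\le1$. Then $1-1/\lambda=i\vartheta+O(\vartheta^2)$. The square bracket is bounded by a constant and equals $2-i\sigma\beta+O(|\vartheta|/\gamma)$. Hence
\[
|\Gamma(e^{i\vartheta})|\le C|\vartheta|,\qquad
\re\Gamma(e^{i\vartheta})\ge-\sigma\beta\vartheta-C\vartheta^2/\gamma.
\]
Set $\vartheta_*=-c_1\beta\sigma\gamma$ with a small constant $c_1$. On the arc from $0$ to $\vartheta_*$ we have $|\Gamma|\le\sigma\le h$. As in Lemma \ref{lem:rot}, continuity and Lemma \ref{lem:char} force $\re\Gamma<\nu$ on this arc. At its endpoint, $\re\Gamma\ge\frac{c_1}2\beta^2\sigma^2\gamma$. Therefore
\[
\beta^2\gamma\frac{\delta^2}{\mu^2}=\frac{\beta^2\gamma\sigma^2}{\nu^2}\le\frac C\nu\le CN_{\rm loc},
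\]
which is the third term. \qed
\end{proof}

\section{Proof of Theorem \ref{th:single}}\label{app:single}

Here $\gamma=\sigma=0$ and $e_k=0$. The reference point does not affect the iterates, so we set $w_k=0$ in the analysis. The proof of Lemma \ref{lem:energy} is unchanged. With $\alpha=1/2$ it gives
\[
\tfrac12\sq{z_n}+2\nu Z\le CX_j+Ch^2S.
\]
In place of Lemma \ref{lem:speed}, use
\[
G_{k+1}-G_k\le\ip{p_{k+1}}{s_k}\le-\tfrac12\sq{s_k}+Ch^2\big(\sq{z_k}+\sq{s_{k-1}}\big).
\]
For small $h$, summation and \eqref{eq:Gj} give $S\le CX_j+Ch^2Z$. Take $h=c_1(\mu/L)^{1/3}$, so that $h^4=c_1^3\nu$. For a small constant $c_1$ we get $\sq{z_n}+\nu Z\le CX_j$. Lemma \ref{lem:restart} with $\theta=\nu$ yields $N\le C/\nu\le C(L/\mu)^{4/3}$.

Conversely, let $N<\infty$. The proofs of Lemmas \ref{lem:char} and \ref{lem:rot} also work for $\gamma=0$, with $\chi(\lambda)=\lambda-1+f\psi(\lambda)$. Thus $h\le5$, which implies $\nu\le1/2$. Also $h\le C\nu^{1/4}$, which means $1/\nu\ge c(L/\mu)^{4/3}$. For $f=\nu$ we have $\chi(1-\nu)\le0<\chi(1)$. So $\chi$ has a zero in $[1-\nu,1)$, and Lemma \ref{lem:char} gives $N\ge1/(4\nu)\ge c(L/\mu)^{4/3}$. \qed

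\end{document}
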